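# The critical mixing exponent for root-n estimation in spatial semi-functional partial linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear coefficient of a semi-functional partial linear regression on a strongly mixing random field indexed by $\mathbb Z^N$, with mixing coefficients decaying like (distance)$^{-\gamma}$. The curve lies in a known set of covering dimension $D$, the two regression functions are Hölder of orders $s$ and $t$, and the score has bounded conditional moments of order $r>2$. We construct a pair difference estimator that is root-$n$ asymptotically normal whenever $s+t>D/2$, $\gamma>Nr/(r-2)$ and $\gamma\ge3N$. No condition on marginal or joint small ball probabilities is needed. If the balls of radius $h$ have probability $O(h^D)$ in $L^q$ with $q>3$, then $3N$ can be replaced by $2Nq/(q-1)$, which is $2N$ for $q=\infty$. On Ahlfors regular sets, minimax lower bounds show that none of these exponents can be lowered. Below them, root-$n$ estimation is impossible for some $s=t>D/4$, although it is possible there with independent data.

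**Mathematics Subject Classification (2020).** 62G08, 62G20, 62C20, 60G60, 62R10

**Keywords.** Asymptotic normality, functional data analysis, minimax lower bound, partial linear regression, strong mixing

## 1. Introduction

Curves recorded on a spatial grid, such as temperature profiles at monitoring stations, are often combined with a few scalar covariates to explain a scalar response. The semi-functional partial linear regression (SFPLR) model of Aneiros-Pérez and Vieu [1] describes this situation by

$$Y=X^T\beta+g(Z)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $Z$ is a curve and $g$ is an unknown operator.

Asymptotic normality of estimators of $\beta$ was proved for independent data in [1], for time series in [2], and with nearest neighbour smoothers in [13, 14]. On random fields, Gao, Lu and Tjøstheim [11] treated Euclidean covariates and Benallou et al. [5] treated curves. The closest work is that of Baouche, Benchikh, Fetitah and Guendouzi [4], whose Theorem 3.1 states root-$n$ normality for a $k$NN local linear estimator. It assumes two-sided small ball estimates, a bound on joint small ball probabilities, and a mixing exponent above $4N$ (see Section 3).

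For independent Euclidean data, the smoothness needed is well understood. If $g$ and $E(X\mid Z)$ are Hölder of orders $s$ and $t$ in dimension $D$, then $s+t>D/2$ suffices (Donald and Newey [10]). Robins et al. [17] gave the matching lower bound for the conditional covariance. Newey and Robins [16] and McClean et al. [15] reach this threshold by double cross-fitting, and Aronow and Lopatto [3] study the related variance problem under rough designs. For dependent data, Cao and Leung [7] analyse double machine learning under absolute regularity. Their spatial example gives the sufficient condition $\gamma>2N$ for stable learners converging at the rate $n^{-1/4}$. These works do not determine how much dependence is compatible with the whole range $s+t>D/2$.

In this paper we answer that question for strong mixing, under the hypotheses of Section 3. The critical exponent is

$$\gamma^*=N\max\Big\{a_q,\ \frac r{r-2}\Big\},\qquad a_q=\begin{cases}3,& q\le3,\\ 2q/(q-1),&3<q<\infty,\\ 2,&q=\infty.\end{cases} \tag{1.2}$$

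Here $r$ is the order of the moments and $q$ is the integrability index of the small ball probabilities, with $q=0$ meaning no restriction. Above $\gamma^*$ we obtain the limit law of [4], for a different estimator. Below $\gamma^*$, on Ahlfors regular sets, no estimator is uniformly root-$n$ consistent over the whole range. The term $r/(r-2)$ is the one required by the central limit theorem for the score. The term $a_q$ is an additional cost of not knowing $g$, and it is present even for bounded data.

Several ingredients are borrowed. Pair differences are classical [12], and Shen, Han and Witten [18] studied them for time series. The use of three subsamples follows [16]. The lower bound uses random signs on small cells as in [17], with Poissonization and moment matching as in [3, 19]. The new points are the analysis of three subsamples under strong mixing without coupling, and least favourable fields in which rare blocks of repeated observations hide the confounding.

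Section 2 defines the estimator, and Section 3 contains the hypotheses and the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. The model and the pair difference estimator

Let $W_i=(Y_i,X_i,Z_i)$, $i\in\mathbb Z^N$, be a strictly stationary field. The curve $Z_i$ takes values in a known subset $\mathcal S$ of a semi-metric space $(\mathcal F,d)$. We observe the field on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$. The sample size $n=n_1\cdots n_N$ tends to infinity and the ratios $n_l/n_{l'}$ stay bounded. As in [4], the model is

$$Y_i=X_i^T\beta+g(Z_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i,Z_i)=0. \tag{2.1}$$

The error at one site may thus be correlated with the covariates at other sites. For $E,E'\subset\mathbb Z^N$, put

$$\alpha(E,E')=\sup\big\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(W_i,i\in E),\ A'\in\sigma(W_i,i\in E')\big\}.$$

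Let $D>0$ be the covering dimension in (H2) below. Fix $\kappa\in(0,1)$ and set

$$h=n^{-\kappa/D},\qquad k=n^{1-\kappa}/\log n .$$

Partition $\mathcal S$ into $K=O(n^\kappa)$ cells of diameter at most $h$. Let $c(z)$ be the index of the cell containing $z$, and write $c_i=c(Z_i)$.

Cut $\mathcal I_{\mathbf n}$ along the first coordinate into six consecutive slabs $J_1,\dots,J_6$ of width $\lfloor n_1/6\rfloor$, discarding the remaining layers. Each slab has $b\sim n/6$ sites. A *configuration* consists of an unordered pair $\{I,J\}$ and a third slab $H$ such that $\{I,J,H\}$ is $\{J_1,J_3,J_5\}$ or $\{J_2,J_4,J_6\}$. There are six configurations, and each slab belongs to the pair in two of them. For $i\in I$ and $j\in J$, define

$$w_{ij}=\frac{\mathbf 1\{c_i=c_j\}}{k+M_{c_i}},\qquad M_c=\#\{l\in H: c_l=c\}.$$

The estimator is

$$\widehat\beta=\Big(\sum w_{ij}(X_i-X_j)(X_i-X_j)^T\Big)^{-1}\sum w_{ij}(X_i-X_j)(Y_i-Y_j). \tag{2.2}$$

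Both sums run over the six configurations and over $(i,j)\in I\times J$. We set $\widehat\beta=0$ if the matrix is singular. The estimator therefore compares distant sites that have similar curves, with weights computed at a third distant location.

## 3. Hypotheses and the theoretical results

We write $g_X(z)=E(X\mid Z=z)$, $\theta_i=X_i-g_X(Z_i)$ and $\varphi_z(h)=P(d(Z,z)\le h)$, and we set

$$\Sigma=E\,\theta_0\theta_0^T,\qquad \mathbf C=\sum_{i\in\mathbb Z^N}E\,\varepsilon_0\varepsilon_i\,\theta_0\theta_i^T .$$

**Technical assumptions.** Fix $B,\gamma,D,s,t>0$, $r>2$ and $q\in\{0\}\cup[1,\infty]$.

**(H1)** For disjoint finite sets $E,E'$, we have $\alpha(E,E')\le B\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\gamma}$.

**(H2)** For each $h\in(0,1]$, we are given a measurable partition of $\mathcal S$ into at most $Bh^{-D}$ cells of diameter at most $h$.

**(H3)** For $z,z'$ in a set of probability one, $|g(z)-g(z')|\le Bd(z,z')^s$ and $|g_X(z)-g_X(z')|\le Bd(z,z')^t$.

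**(H4)** $E\big(|\theta|^{2r}+|\varepsilon|^r+|\theta\varepsilon|^r\mid Z\big)\le B$ almost surely.

**(H5)** The smallest eigenvalue of $\Sigma$ is at least $1/B$.

**(H6)** If $q\ne0$, then $\|\varphi_Z(h)\|_{L^q}\le Bh^D$ for $h\in(0,1]$. If $q=0$, nothing is assumed.

Let $\mathcal P$ be the class of laws of fields that satisfy (2.1) and these assumptions.

Assumption (H1) follows from the mixing conditions (2.1)–(2.3) of [4], and (H3) is their (A3) with two exponents. Their conditional moments of order $m>4$ give (H4) with $r=m/2$. Hölder's inequality, applied to the two series over multi-indices in their (A8), gives $\sum_{\mathbf n}n^{1-am/(2a+2m)}<\infty$ with $a=\gamma/N$. Their hypotheses therefore force

$$\gamma>\frac{4Nm}{m-4}=\frac{4Nr}{r-2}, \tag{3.1}$$

which exceeds $\gamma^*$ for every $q$. We do not use their joint small ball condition (A1)(i), their small ball conditions (A2), or (A8). We do impose polynomial covering numbers and an explicit relation between smoothness and dimension. Theorem 3.2(c) shows that a uniform result needs such a relation.

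The first result gives the asymptotic distribution of the parametric component.

**Theorem 3.1.** *Assume (2.1), (H1)–(H6), $\gamma>Nr/(r-2)$ and $D/(2s+2t)<\kappa<1$. Assume also one of the following:*

*(i) $\gamma\ge Na_q$;*

*(ii) $q=\infty$ and $\kappa<\gamma/(2N)$.*

*Then, uniformly over $\mathcal P$,*

$$\sqrt n(\widehat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i\in\mathcal I_{\mathbf n}}\theta_i\varepsilon_i+o_P(1)=O_P(1). \tag{3.2}$$

*For each law in $\mathcal P$,*

$$\sqrt n(\widehat\beta-\beta)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\Sigma^{-1}\mathbf C\Sigma^{-1}\big). \tag{3.3}$$

In case (i), a suitable $\kappa$ exists exactly when $s+t>D/2$. In case (ii), it exists when $s+t>D\max\{1/2,N/\gamma\}$.

The second result shows that the exponents are optimal. A metric space $\mathcal S$ is *Ahlfors $D$-regular* if it carries a probability measure $\nu$ such that $\nu\{z':d(z,z')\le h\}\asymp h^D$, uniformly in $z\in\mathcal S$ and $h\in(0,1]$. Such a space satisfies (H2) for large $B$.

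**Theorem 3.2.** *Let $p=1$ and let $\mathcal S$ be Ahlfors $D$-regular. Assume one of the following:*

*(a) $\gamma<Na_q$ and $s=t\le D/4+\eta_0$, where $\eta_0>0$ depends only on $\gamma/N$, $q$ and $D$;*

*(b) $\gamma<Nr/(r-2)$;*

*(c) $s=t<D/4$.*

*Then there is $\eta>0$ such that, for all sufficiently large $B$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P\in\mathcal P}P\big(|\widetilde\beta-\beta|\ge n^{-1/2+\eta}\big)\ge\tfrac12, \tag{3.4}$$

*where the infimum is over all estimators. In case (a), it suffices to use fields of finite dependence range with $|X|,|Y|\le1$.*

Case (c) is the familiar bound for independent data, in the manner of [17], and is included for completeness. We call $\beta$ *root-$n$ estimable* if some estimator makes $\sqrt n(\widetilde\beta-\beta)$ bounded in probability uniformly over $\mathcal P$. The two theorems together give the following.

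**Corollary 3.3.** *Let $p=1$, let $\mathcal S$ be Ahlfors $D$-regular, and let $B$ be sufficiently large. If $\gamma>\gamma^*$, then $\beta$ is root-$n$ estimable whenever $s+t>D/2$. This remains true at $\gamma=\gamma^*$ if $a_q>r/(r-2)$. If $\gamma<\gamma^*$, then $\beta$ is not root-$n$ estimable for some $s=t>D/4$.*

**Remark 3.4.** For any smoothing weights $\mathbf W_j(z)$, including those of [4], one can estimate $g(z)$ by $\sum_j\mathbf W_j(z)(Y_j-X_j^T\widehat\beta)$. Suppose that $\sup_z|\sum_j\mathbf W_j(z)X_j|=O_P(1)$. By (3.2), this estimator is then uniformly within $O_P(n^{-1/2})$ of the one that uses the true $\beta$.

## 4. Examples

Let $d$ be the Euclidean distance between the first $D\le3$ coefficients of two curves in a fixed basis. Suppose that these coefficients lie in a known bounded set and that $g$ and $g_X$ are Lipschitz. The cells can be taken to be cubes, and any $\kappa\in(D/4,1)$ is allowed in Theorem 3.1(i).

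An arbitrary law of the coefficients, with atoms or singular parts, corresponds to $q=0$. A density in $L^{q+1}$ gives (H6) with index $q$, by the argument in Step 3 of Appendix A.2. A bounded density corresponds to $q=\infty$. Table 1 lists the resulting requirements.

**Table 1.** Requirements on $\gamma/N$ when $X$ and $Y$ have bounded conditional moments of order $m$.

| $m$ | Forced by the hypotheses of [4] | Theorem 3.1(i), any law of $Z$ | Theorem 3.1(i), $q=\infty$ |
|---|---|---|---|
| 6 | $>12$ | $>3$ | $>3$ |
| 8 | $>8$ | $\ge3$ | $>2$ |
| 12 | $>6$ | $\ge3$ | $\ge2$ |
| all orders | $>4$ | $\ge3$ | $\ge2$ |

For a Lipschitz operator on the curves $Z(x)=A\cos(2\pi x)$, with $A$ bounded and $d$ the $L^2$ distance, we have $D=1$. The table then applies with any $\kappa\in(1/4,1)$. In particular, its third column holds whatever the law of $A$.

## 5. Conclusion

On Ahlfors regular sets, the smoothness range known for independent data survives spatial dependence above the exponent (1.2) and does not survive below it. For bounded data, this exponent moves from $2N$ to $3N$ as the control of small ball probabilities is relaxed.

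The results concern the estimator (2.2), which needs a partition of $\mathcal S$, and not the $k$NN local linear estimator. The lower bounds are minimax statements under (2.1). They are not claimed under strict exogeneity or under a joint small ball condition. The boundary case $\gamma=Nr/(r-2)\ge Na_q$ remains open, as does the exact smoothness needed when $\gamma<Na_q$.

## References

[1] G. Aneiros-Pérez and P. Vieu, *Semi-functional partial linear regression*, Stat. Probab. Lett. **76**, 1102–1110, 2006.

[2] G. Aneiros-Pérez and P. Vieu, *Nonparametric time series prediction: a semi-functional partial linear modeling*, J. Multivariate Anal. **99**, 834–857, 2008.

[3] P. M. Aronow and P. Lopatto, *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170, 2026.

[4] M. E. O. Baouche, T. Benchikh, O. Fetitah and T. Guendouzi, *Spatial kNN-local linear estimation for semi-functional partial linear regression*, Hacet. J. Math. Stat. **54** (3), 1164–1186, 2025.

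[5] M. Benallou, M. K. Attouch, T. Benchikh and O. Fetitah, *Asymptotic results of semi-functional partial linear regression estimate under functional spatial dependency*, Commun. Stat. Theory Methods **51** (20), 7172–7192, 2021.

[6] E. Bolthausen, *On the central limit theorem for stationary mixing random fields*, Ann. Probab. **10**, 1047–1050, 1982.

[7] J. Cao and M. P. Leung, *Neighborhood stability in double/debiased machine learning with dependent data*, arXiv:2511.10995, 2025.

[8] Yu. A. Davydov, *Convergence of distributions generated by stationary stochastic processes*, Theory Probab. Appl. **13**, 691–696, 1968.

[9] H. Dehling and W. Philipp, *Almost sure invariance principles for weakly dependent vector-valued random variables*, Ann. Probab. **10**, 689–701, 1982.

[10] S. G. Donald and W. K. Newey, *Series estimation of semilinear models*, J. Multivariate Anal. **50**, 30–40, 1994.

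[11] J. Gao, Z. Lu and D. Tjøstheim, *Estimation in semiparametric spatial regression*, Ann. Stat. **34**, 1395–1435, 2006.

[12] B. E. Honoré and J. L. Powell, *Pairwise difference estimators for nonlinear models*, in Identification and Inference for Econometric Models, Cambridge University Press, 2005.

[13] N. H. Kedir, T. Benchikh, A. Naceri and O. Fetitah, *Local linear-kNN smoothing for semi-functional partial linear regression*, Hacet. J. Math. Stat. **53** (2), 537–555, 2024.

[14] N. Ling, G. Aneiros and P. Vieu, *kNN estimation in functional partial linear modeling*, Statist. Papers **61**, 423–444, 2020.

[15] A. McClean, S. Balakrishnan, E. H. Kennedy and L. Wasserman, *Double cross-fit doubly robust estimators: beyond series regression*, arXiv:2403.15175, 2024.

[16] W. K. Newey and J. M. Robins, *Cross-fitting and fast remainder rates for semiparametric estimation*, arXiv:1801.09138, 2018.

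[17] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart, *Semiparametric minimax rates*, Electron. J. Stat. **3**, 1305–1321, 2009.

[18] Y. Shen, F. Han and D. Witten, *Tail behavior of dependent V-statistics and its applications*, arXiv:1902.02761, 2019.

[19] Y. Wu and P. Yang, *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inf. Theory **62**, 3702–3720, 2016.

## APPENDIX: Proofs

Throughout, $a=\gamma/N$. The constants $C$ and all order symbols depend only on the fixed parameters, so the estimates are uniform over $\mathcal P$.

### A.1. Proof of Theorem 3.1

The condition $\gamma>Nr/(r-2)$ means that $a>1$ and $r>r_0:=2a/(a-1)$. Assumption (H4) remains true, with another constant, when $r$ decreases. We may therefore take $r$ as close to $r_0$ as we wish, and we fix it in Lemma A.3. In both cases of the theorem, $\kappa<\min(1,a/2)$.

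We use two covariance inequalities. Let $V$ and $V'$ be measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$. For real variables, Davydov's inequality [8] states that

$$|\operatorname{Cov}(V,V')|\le C\alpha^{1-2/r}\|V\|_{L^r}\|V'\|_{L^r}. \tag{A.1}$$

For bounded variables with values in a Hilbert space, Dehling and Philipp [9] proved that

$$|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le C\alpha\|V\|_{L^\infty}\|V'\|_{L^\infty}, \tag{A.2}$$

with an absolute constant. This is also Grothendieck's inequality, applied to the bilinear form $\operatorname{Cov}$.

A real function $\xi$ of $W$, possibly depending on $n$, is called *admissible* if $E(|\xi|^r\mid c(Z))\le C$. For a fixed configuration, put

$$U(u,v)=\sum_{i\in I,\,j\in J}w_{ij}(u_i-u_j)(v_i-v_j).$$

The theorem rests on the following expansion.

**Lemma A.1.** *Let $u$, $v$ and $uv$ be admissible, with $E(u\mid c(Z))=E(v\mid c(Z))=0$. Put $\zeta_c=E(uv\mid c(Z)=c)$ and $\bar\zeta=\max_c|\zeta_c|$. Then*

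$$U(u,v)=\sum_{i\in I\cup J}u_iv_i+o_P(\sqrt n+n\bar\zeta).$$

To deduce the theorem, take

$$u=X-E(X\mid c(Z))=\theta+\Delta_X,\qquad v=\varepsilon+\Delta_g,$$

where $\Delta_X=g_X(Z)-E(g_X(Z)\mid c(Z))$ and $\Delta_g=g(Z)-E(g(Z)\mid c(Z))$. By (H3), $|\Delta_X|\le Bh^t$ and $|\Delta_g|\le Bh^s$. Constants cancel within a cell, so

$$\widehat\beta-\beta=\Big(\sum U(u,u^T)\Big)^{-1}\sum U(u,v), \tag{A.3}$$

with sums over the six configurations. By (H4), the coordinates of $u$, $v$, $uv$ and $uu^T$ are admissible.

By (2.1), $E(uv\mid c(Z))=E(\Delta_X\Delta_g\mid c(Z))$, and this is $O(h^{s+t})=o(n^{-1/2})$. Moreover $\|uv-\theta\varepsilon\|_{L^r}\to0$. Since $\gamma(1-2/r)>N$, (A.1) and (H1) give

$$\operatorname{Var}\sum_{i\in E}\xi_i\le C|E|\,\|\xi\|_{L^r}^2\qquad\text{for every finite set }E. \tag{A.4}$$

Only $o(n)$ sites were discarded. Hence Lemma A.1 and (A.4) yield

$$\sum U(u,v)=2\sum_{i\in\mathcal I_{\mathbf n}}\theta_i\varepsilon_i+o_P(\sqrt n),\qquad \sum U(u,u^T)=2n\Sigma+o_P(n).$$

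Together with (H5), this proves (3.2).

For (3.3) we apply Bolthausen's theorem [6]. Let $\alpha_{l,l'}(x)$ be the supremum of $\alpha(E,E')$ over sets of sizes at most $l$ and $l'$ at distance at least $x$. The theorem gives asymptotic normality of the sums of a centred stationary field in $L^r$, over sets increasing to $\mathbb Z^N$ with negligible boundary, provided that

$$\sum_xx^{N-1}\alpha_{l,l'}(x)<\infty\ \ (l+l'\le4),\qquad \alpha_{1,\infty}(x)=o(x^{-N}),\qquad\sum_xx^{N-1}\alpha_{1,1}(x)^{1-2/r}<\infty .$$

All three conditions follow from (H1) and $\gamma(1-2/r)>N$. After translation, every subsequence of our rectangles has a further subsequence increasing to $\mathbb Z^N$. The Cramér–Wold device gives (3.3), directions of zero limiting variance being trivial. ∎

It remains to prove Lemma A.1. Put $\pi_c=P(c(Z)=c)$ and ignore the cells with $\pi_c=0$. For $f\in\mathbb R^K$, write $\|f\|_x=(\sum_c\pi_c|f_c|^x)^{1/x}$, and let $|f|$ be the Euclidean norm. Products of vectors inside these norms are taken coordinatewise. Define

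$$S_I(\xi)_c=\sum_{i\in I}\big(\xi_i\mathbf 1\{c_i=c\}-E\,\xi\mathbf 1\{c(Z)=c\}\big),$$

$$\omega_c=\frac1{k+M_c},\qquad\psi_c=b\pi_c\omega_c,\qquad\psi_c^0=\frac{b\pi_c}{k+b\pi_c}.$$

**Lemma A.2.** *Let $\xi$ be admissible, and let $\Gamma$ be the covariance matrix of $S_I(\xi)$. Then $f^T\Gamma f\le Cn\|f\|_r^2$ for all $f$, and $\operatorname{tr}\Gamma\le Cn$. The vector $\varrho_c=\Gamma_{cc}/(n\pi_c)$ satisfies $\|\varrho\|_{r/(r-2)}\le C$.*

*Proof.* The first bound is (A.4) applied to $\xi f_{c(Z)}$. Multiply the $f_c$ by independent random signs and average. This gives $\sum_cf_c^2\Gamma_{cc}\le Cn\|f^2\|_{r/2}$. Taking $f\equiv1$ bounds the trace, and duality bounds $\varrho$. ∎

**Lemma A.3.** *For a suitable $r>r_0$, we have $\|\psi^0-1\|_r\to0$ and $E\|\psi-\psi^0\|_r^r\to0$. Moreover, $nE\|\omega^2\pi\varrho\|_{r/2}\to0$ uniformly over deterministic $\varrho\ge0$ with $\|\varrho\|_{r/(r-2)}\le1$.*

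*Proof.* **Step 1: moments of $\psi$ when $a\ge3$.** We claim that

$$E\|\psi\|_x^x\le C(\log n)^x\qquad\text{for }3\le x<3/\kappa. \tag{A.5}$$

If $b\pi_c<k$, then $\psi_c\le1$. Group the other cells into the $O(\log n)$ classes $\mathcal A_y=\{c:y\le b\pi_c<2y\}$, where $y=2^jk\le b$. Fix $y$ and let

$$\ell=\big\lfloor(y/(3\cdot2^N\log n))^{1/N}\big\rfloor .$$

For large $n$, we have $\ell^N\asymp y/\log n$, and $\ell$ is smaller than every side of $H$. Each residue class modulo $\ell\mathbb Z^N$ meets $H$ in sites $i_1,\dots,i_m$, where $m\ge2^{-N}b/\ell^N$. Hence $my/b\ge3\log n$.

Let $e_{j,c}$ be the probability that none of $c_{i_1},\dots,c_{i_j}$ equals $c$. Then

$$e_{j,c}=(1-\pi_c)e_{j-1,c}+\chi_{j,c},\qquad\chi_{j,c}=\operatorname{Cov}\big(\mathbf 1\{c_{i_j}=c\},\ \mathbf 1\{c\in\{c_{i_1},\dots,c_{i_{j-1}}\}\}\big).$$

List $i_1,\dots,i_{j-1}$ by decreasing distance from $i_j$, and split the second indicator according to the first site of this list that falls in $c$. As a vector in $c$, the term belonging to $i_l$ has Euclidean norm at most one. It depends only on sites at distance at least $|i_l-i_j|$ from $i_j$. Apply (A.2) to this vector and to $(\operatorname{sign}(\chi_{j,c})\mathbf 1\{c_{i_j}=c\})_c$. We get

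$$\sum_c|\chi_{j,c}|\le C\sum_{l<j}|i_l-i_j|^{-\gamma}\le C\ell^{-\gamma}.$$

Iterating the recursion gives

$$\sum_{c\in\mathcal A_y}\pi_ce_{m,c}\le(1-y/b)^m+\frac{2y}b\sum_{j\le m}(1-y/b)^{m-j}C\ell^{-\gamma}\le C\Big(\frac{\log n}y\Big)^3 .$$

If $M_c<\ell^N/2$, then more than half of the $\ell^N$ residue classes miss $c$. By Markov's inequality,

$$\sum_{c\in\mathcal A_y}\pi_cP(M_c<\ell^N/2)\le C(\log n/y)^3 .$$

On the event $M_c<\ell^N/2$ we have $\psi_c\le2y/k$, and off it $\psi_c\le C\log n$. Finally,

$$(y/k)^x(\log n/y)^3\le n^{\kappa x-3}(\log n)^{x+3}.$$

Summing over the classes proves (A.5).

**Step 2: choice of $r$.** For $r<4$, put $r^*=r/(4-r)$. Since $n\omega^2\pi\le C\psi/k$, Hölder's inequality gives

$$n\|\omega^2\pi\varrho\|_{r/2}\le Ck^{-1}\|\psi\|_{r^*}. \tag{A.6}$$

Also $\pi_c\le\varphi_z(h)$ for $z$ in cell $c$, and $\psi_c\le h^{-D}\pi_c\log n$. So (H6) gives $\|\psi\|_q\le B\log n$ when $q\neq0$. Four cases cover the theorem.

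- If $a\ge3$, then $r_0\le3$. Choose $r<4$ with $\max(r,r^*)<3/\kappa$, and use (A.5) and (A.6).
- Let $3<q<\infty$ and $a\ge2q/(q-1)$. Then $r_0\le4q/(q+1)<\min(q,4)$ and $r_0/(4-r_0)\le q$. Since $\psi\le n$, we have $\|\psi\|_x\le\|\psi\|_q^{q/x}n^{1-q/x}$ for $x\ge q$. Thus (A.6) tends to zero for $r<\min(q,4)$ close enough to $r_0$.
- If $q=\infty$ and $a>2$, choose $r<4$ and use (A.6).
- If $q=\infty$ and $a\le2$, then $r>4$. The numbers $y_c=\pi_c\varrho_c^{r/(r-2)}$ have sum at most one, so
$$\|\pi\varrho\|_{r/2}^{r/2}=\sum_c\pi_c^2y_c^{(r-2)/2}\le B^2n^{-2\kappa}.$$
Hence $n\|\omega^2\pi\varrho\|_{r/2}\le Cn^{\kappa(2-4/r)-1}\log^2n$. This tends to zero for $r$ close to $r_0$, because $2-4/r_0=2/a$ and $\kappa<a/2$.

This proves the last assertion. In every case we have also found $x>r$ with $E\|\psi\|_x^x\le C(\log n)^x$.

**Step 3: convergence of $\psi$.** First, $\|\psi^0-1\|_r^r\le Kk/b\le C/\log n$. Next, let $\Delta=S_H(1)$, so that $\Delta_c=M_c-b\pi_c$. We have

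$$|\psi_c-\psi_c^0|\le\min\Big\{\frac{|\Delta_c|}k,\ \frac{\psi_c|\Delta_c|}{b\pi_c}\Big\}. \tag{A.7}$$

By Lemma A.2, $E\sum_c|\Delta_c|/b\le C\sqrt{K/n}$, which is a negative power of $n$.

The cells with $M_c\ge b\pi_c/2$ have $\psi_c\le2$. By (A.7), they contribute at most $C\sqrt{K/n}$ to $E\|\psi-\psi^0\|_r^r$. The other cells have $|\Delta_c|>b\pi_c/2$, so their expected total mass is at most $C\sqrt{K/n}$. By Hölder's inequality with the exponent $x/r$, they contribute at most $C(\log n)^r(K/n)^{(1-r/x)/2}$, which tends to zero. ∎

**Lemma A.4.** *For admissible $\xi$ and $\xi'$,*

$$\sum_c\omega_cS_I(\xi)_cS_J(\xi')_c=o_P(\sqrt n),\qquad\sum_c(\psi_c-1)S_I(\xi)_c=o_P(\sqrt n).$$

*Proof.* By (H1), the mixing coefficient between any one of $I,J,H$ and the union of the other two is at most $Cn^{1-a}$. Put

$$\epsilon_n=n^{2-a}/k^2=n^{2\kappa-a}\log^2n\to0 .$$

Fix $T\ge1$. Let $A$ and $A'$ be the vectors $S_I(\xi)$ and $S_J(\xi')$, each replaced by zero when its norm exceeds $T\sqrt n$. By Lemma A.2, a replacement occurs with probability at most $C/T^2$. Let $\Gamma$ and $\Gamma'$ be the covariance matrices before truncation. In the order of symmetric matrices, $EAA^T\le\Gamma$ and $EA'A'^T\le\Gamma'$.

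Let $\Omega=\operatorname{diag}(\omega)$, whose operator norm is at most $1/k$. We apply (A.2) twice in the space of matrices with the Frobenius norm, using $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le Cn$:

$$\begin{aligned}E(A^T\Omega A')^2&=E\langle AA^T,\Omega A'A'^T\Omega\rangle\\ &\le E\langle A'A'^T,\Omega\Gamma\Omega\rangle+CT^4n\epsilon_n\\&\le E\operatorname{tr}(\Gamma'\Omega\Gamma\Omega)+CT^4n\epsilon_n .\end{aligned}$$

For fixed $\Omega$, let $G$ be a centred Gaussian vector with covariance $\Gamma'$, and put $\varrho_c=\Gamma'_{cc}/(n\pi_c)$. By Lemma A.2 and Jensen's inequality,

$$\operatorname{tr}(\Gamma'\Omega\Gamma\Omega)=E_G(\Omega G)^T\Gamma(\Omega G)\le Cn\big(E_G\|\Omega G\|_r^r\big)^{2/r}\le Cn^2\|\omega^2\pi\varrho\|_{r/2}.$$

By Lemmas A.2 and A.3, the expectation of the right side is $o(n)$. Letting $n\to\infty$ and then $T\to\infty$ proves the first claim.

For the second claim, $(\psi^0-1)^TS_I(\xi)$ has variance $o(n)$ by the same two lemmas. Put $f=(\psi-\psi^0)\mathbf 1\{|\Delta|\le T\sqrt n\}$. The indicator vanishes with probability at most $C/T^2$, and $|f|\le T\sqrt n/k$ by (A.7). Then (A.2) gives

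$$E(f^TA)^2\le Ef^T\Gamma f+CT^4n\epsilon_n\le CnE\|\psi-\psi^0\|_r^2+o(n)=o(n).\qquad∎$$

*Proof of Lemma A.1.* Since $u$ and $v$ are centred in each cell,

$$\sum w_{ij}u_iv_j=\sum_c\omega_cS_I(u)_cS_J(v)_c=o_P(\sqrt n),$$

and the same holds for $\sum w_{ij}u_jv_i$. Next,

$$\sum w_{ij}u_iv_i=\sum_c\omega_cS_I(uv)_cS_J(1)_c+\sum_c\psi_cS_I(uv)_c+\sum_c\psi_cS_J(\zeta_{c(Z)})_c+b\sum_c\pi_c\psi_c\zeta_c .$$

By Lemma A.4, the first term is $o_P(\sqrt n)$ and the second is $\sum_{i\in I}(u_iv_i-Euv)+o_P(\sqrt n)$. The third is $O_P(\sqrt n\,\bar\zeta)$, by Lemma A.4 and (A.4) applied to $\zeta_{c(Z)}/\bar\zeta$. The fourth is $bEuv+o_P(n\bar\zeta)$, by Lemma A.3. The sum $\sum w_{ij}u_jv_j$ is treated in the same way. ∎

### A.2. Proof of Theorem 3.2

The letters $K,k,J,u,w,y,m$ have new meanings in this part. We use Le Cam's method. Suppose that two priors on $\mathcal P$ give $\beta$ the constant values $\beta_0$ and $\beta_1$, and that the two mixture laws of the data are at total variation distance $o(1)$. Then (3.4) holds with $|\beta_1-\beta_0|/2$ in place of $n^{-1/2+\eta}$.

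**A family of fields.** Let $P'$ and $P''$ be laws for one observation. Let $\ell\ge1$ be an integer, $L=\ell^N$, and $\rho\le\min\{1/2,(\sqrt N\ell)^{-\gamma}\}$. Each site is independently a *seed* with probability $\rho_0$, where $(1-\rho_0)^L=1-\rho$. Thus $\rho_0\le2\rho/L$.

Attach independent variables $W'_j\sim P'$ and $W''_j\sim P''$ to every site $j$. If the box $i+\{0,\dots,\ell-1\}^N$ contains a seed, put $W_i=W_j''$, where $j$ is the lexicographically first seed in the box. Otherwise put $W_i=W'_i$.

**Lemma A.5.** *This field is stationary, has marginal law $(1-\rho)P'+\rho P''$, and satisfies (H1) with $B=1$. If $L=o(n)$, then for large $n$ the expected number of seeds in the boxes of the observed sites is at most $4n\rho/L$.*

*Proof.* Sets at distance at least $\sqrt N\ell$ use disjoint boxes, so they are independent. For disjoint $E$ and $E'$, the family $(W'_i)_{i\in E}$ is independent of $(W_i)_{i\in E'}$. It differs from $(W_i)_{i\in E}$ with probability at most $|E|\rho$. Hence $\alpha(E,E')\le|E|\rho$, and (H1) follows by symmetry. The boxes of the observed sites cover at most $2n$ sites. The other claims are immediate. ∎

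**Case (b).** Here $a(1-2/r)<1$, so we can choose $x$ with

$$\frac1{a+1}<x<\min\Big\{1,\frac1{2a(1-1/r)}\Big\}.$$

Take $L\asymp n^x$ and $\rho=(\sqrt N\ell)^{-\gamma}$. Under both $P'$ and $P''$, let $Z\sim\nu$, a symmetric sign $X$ and a variable $V$ be independent, and put $Y=XV$. Under $P'$, $V$ is a symmetric sign. Under $P''$, $V=0$ for the first hypothesis and $V=\rho^{-1/r}$ for the second.

Both fields belong to $\mathcal P$, with $g=g_X=0$, $\beta_0=0$ and $\beta_1=\rho^{1-1/r}$. The two samples can be coupled to agree unless a seed is present, which has probability $O(nL^{-a-1})\to0$. Since $\beta_1\asymp n^{-xa(1-1/r)}$, (3.4) follows.

**Notation for cases (a) and (c).** By Ahlfors regularity, for large $K$ there are balls $\mathcal B_1,\dots,\mathcal B_{2K}$ of $\nu$-mass $\asymp1/K$, at mutual distances at least $C^{-1}K^{-1/D}$. Let $\nu_c$ be $\nu$ conditioned on $\mathcal B_c$.

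Let $Q_0$ be the uniform law of $(X,Y)$ on $\{-1,1\}^2$, and put $\mathsf z=X+Y$. For $|m|<1/2$, let $Q_m$ have density $1+m\mathsf z$ with respect to $Q_0$. Under $Q_m$,

$$EX=m,\qquad E(Y\mid X)=\frac m{1+mX}=-\frac{m^2}{1-m^2}X+\frac m{1-m^2}. \tag{A.8}$$

Suppose that $(X,Y)$ has law $Q_{m_c}$ given $Z\in\mathcal B_c$. If all $m_c=0$, then (2.1) holds with $\beta_0=0$. If all $|m_c|=\delta$, it holds with $\beta_1=-\delta^2/(1-\delta^2)$. In both cases $g$ and $g_X$ are constant on each ball and bounded by $2\delta$. So (H3) holds for large $B$ as soon as

$$\delta\le K^{-s/D}. \tag{A.9}$$

Put $k=2n/K$. Let $R_u=\prod_i(1+u\mathsf z_i)$ be the density of a Poisson process of intensity $kQ_u$ with respect to one of intensity $kQ_0$. Put $\bar R_u=(R_u+R_{-u})/2$. Since $E_{Q_0}\mathsf z=0$ and $E_{Q_0}\mathsf z^2=2$, under the reference process

$$E\,\bar R_u\bar R_{u'}=\cosh(2kuu'). \tag{A.10}$$

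**Case (c).** Take independent observations with law $K^{-1}\sum_{c\le K}\nu_c\otimes Q_{m_c}$. The $m_c$ are either all zero or independent and uniform on $\{\pm\delta\}$. Let $\delta^2=n^{-x}$ with $4s/(4s+D)<x<1/2$, and let $K=\lfloor\delta^{-D/s}\rfloor$.

A sample of Poisson size with mean $2n$ has at least $n$ points with probability tending to one, and it makes the balls independent. By (A.10), each ball has $\chi^2$-divergence $\cosh(2k\delta^2)-1$. Since $Kk^2\delta^4\asymp n^2\delta^{4+D/s}\to0$, (3.4) follows.

**Case (a).** The class $\mathcal P$ shrinks when $\gamma$ or $q$ increases. We may therefore assume that $1<a<a_q$ and $q\ge3$.

**Step 1: parameters.** If $q<\infty$, choose $\tau$ with $\max(0,a-2)<\tau<\min(1,a/q)$. This is possible precisely because $a<a_q$. If $q=\infty$, take $\tau=0$, which exceeds $a-2$. Then choose $e>0$ such that

$$3e<\frac{2+\tau-a}{2a},\qquad2e<\frac{1-\tau}{2a}. \tag{A.11}$$

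Put

$$\delta=n^{-1/(4+e)},\quad K=\lfloor\delta^{-4+e}\rfloor,\quad\sigma=\delta^{2e},\quad\ell=\lfloor\delta^{-1/(2\gamma)}\rfloor,\quad\Lambda=L^\tau,\quad\mu=8k\Lambda/L .$$

Then $k\asymp\delta^{-2e}$ and $L\asymp\delta^{-1/(2a)}$. Condition (A.9) holds for $s\le D/(4-e)$, which defines $\eta_0$.

By (A.11), $\mu$ is of the order of a positive power of $\delta$. Fix an integer $J\ge2$ such that $\mu^J\le\delta^4$ for large $n$. Define $\lambda_*$ and $\phi$ by

$$2\lambda_*=\phi\Lambda J(J+1)=(\sqrt N\ell)^{-\gamma},$$

and put

$$w=(1-J\phi)\delta^2/\sigma^2,\qquad y=\sigma/\Lambda,\qquad A_l=(-1)^{l-1}\binom Jl\quad(1\le l\le J).$$

We have $\sum A_l=1$ and $\sum lA_l=0$. We also have

$$\phi\Lambda\asymp L^{-a}\asymp\delta^{1/2},\qquad\phi\Lambda^2\le C,\qquad w=o(\phi),\qquad \phi K\to\infty .$$

**Step 2: priors.** The balls $c\le K$ receive independent *types* $(u_c,\lambda_c,m_c)$. In each type below, the signs $\pm$ are equal.

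- Under prior 0, each type $(\pm\sigma,l\Lambda,0)$, $1\le l\le J$, has probability $(\phi+A_lw)/2$. The type $(0,0,0)$ has probability $1-J\phi-w$.
- Under prior 1, each type $(\pm\sigma,l\Lambda,\pm\mathsf m_l)$, $1\le l\le J$, has probability $\phi/2$. Each type $(\pm\delta,0,\pm\delta)$ has probability $(1-J\phi)/2$. The variable $\mathsf m_l\in\{-\delta,\delta\}$ is drawn independently for each ball, with mean
$$E\mathsf m_l=-\frac{A_lw\sigma}{\phi(1+l\Lambda)}.$$

This mean is $O(\delta^{3/2-2e})=o(\delta)$, so $\mathsf m_l$ exists. Put $\xi_l=(1+l\Lambda)\mathsf m_l/\Lambda$. Then

$$|\xi_l|\le C\delta,\qquad\phi E\xi_l=-A_lwy. \tag{A.12}$$

Let $\bar\lambda=K^{-1}\sum_c\lambda_c$. Under both priors, $E\bar\lambda=\lambda_*$ and $\operatorname{Var}\bar\lambda\le C\lambda_*^2/(\phi K)$. If $q<\infty$, then also $E\lambda_c^{q+1}\le CL^{\tau q-a}\to0$. Let $\mathcal G$ be the event that $\bar\lambda\le2\lambda_*$ and, if $q<\infty$, that $K^{-1}\sum_c\lambda_c^{q+1}\le1$. Its probability tends to one under both priors, and we condition them on it.

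**Step 3: the fields.** Let $P^\circ$ be the law under which $X=Y=0$ and $Z\sim K^{-1}\sum_{c>K}\nu_c$. Use Lemma A.5 with $\rho=2\lambda_*/(1+2\lambda_*)$ and

$$P'=\frac1K\sum_{c\le K}\nu_c\otimes Q_{u_c},$$

$$P''=\frac1{2\lambda_*K}\sum_{c\le K}\nu_c\otimes\big[(1+\lambda_c)Q_{m_c}-Q_{u_c}\big]+\Big(1-\frac{\bar\lambda}{2\lambda_*}\Big)P^\circ .$$

The bracket vanishes when $\lambda_c=0$. When $(u_c,\lambda_c)=(\pm\sigma,l\Lambda)$, its density with respect to $Q_0$ is $\Lambda(l\mp(y-\xi_l)\mathsf z)$, where $\xi_l$ is read as $0$ under prior 0. This is positive for large $n$, so $P''$ is a probability law.

The marginal law of the field is

$$\frac1{1+2\lambda_*}\Big[\frac1K\sum_{c\le K}(1+\lambda_c)\,\nu_c\otimes Q_{m_c}+(2\lambda_*-\bar\lambda)P^\circ\Big].$$

Set $g=g_X=0$ on the last $K$ balls. By (A.8), the model (2.1) holds with $\beta_0=0$ under prior 0 and with $\beta_1=-\delta^2/(1-\delta^2)$ under prior 1. Assumptions (H3)–(H5) hold for large $B$.

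To check (H6), let $f$ be the density of $Z$ with respect to $\nu$. It is at most $C(1+\lambda_c)$ on $\mathcal B_c$ for $c\le K$, and at most $C$ elsewhere. If $q=\infty$, then $\Lambda=1$, so $f$ is bounded and (H6) holds. If $q<\infty$, then $\|f\|_{L^{q+1}(\nu)}\le C$ on $\mathcal G$. By Schur's test, the kernel $\mathbf 1\{d(z,z')\le h\}$ has norm at most $Ch^D$ on $L^{q+1}(\nu)$. Hölder's inequality then gives

$$\int\varphi_z(h)^qf(z)\,d\nu(z)\le\big(Ch^D\|f\|_{L^{q+1}(\nu)}\big)^q\|f\|_{L^{q+1}(\nu)}\le Ch^{Dq}.$$

Thus both priors are supported on $\mathcal P$.

**Step 4: reduction to one ball.** Put $n'=32n\lambda_*/L$, which tends to infinity. Consider independent samples from $P'$ and $P''$ whose sizes are Poisson with means $2n$ and $n'$. The seed locations have the same law for all types. By Lemma A.5, the two samples suffice to simulate the observed field, outside an event whose probability tends to zero and does not depend on the types. It is therefore enough to compare the laws of these samples.

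The number of points drawn from $P^\circ$ is Poisson with mean $n'(1-\bar\lambda/(2\lambda_*))$. Poisson laws with means $x$ and $x'$ are at total variation distance at most $|x-x'|/\sqrt{x'}$. Replacing this number by an independent Poisson variable with mean $n'/2$ thus costs, on average, at most

$$C\sqrt{n'/(\phi K)}\le C\sqrt\mu\to0 .$$

After this replacement we remove the conditioning on $\mathcal G$, at a further cost $o(1)$. The data in the balls $c\le K$ are then independent and identically distributed. The positions of $Z$ inside a ball carry no information. Hence it suffices to prove that $K\chi^2(f_1,f_0)\to0$, where $f_0$ and $f_1$ are the mixture densities of the $(X,Y)$ values in one ball.

**Step 5: the divergence.** For the first sample, we use the Poisson process of intensity $kQ_0$ as reference measure. For the second, we use $\sum_{j\ge0}Q_0^{\otimes j}/j!$, where $j$ is the number of points. The second sample has intensity $8k/L$ times the bracket in $P''$. Define

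$$G_l(x)=e^{-l\mu}\mu^j\prod_{i=1}^j(l+x\mathsf z_i),\qquad F_l(x)=\tfrac12\big[R_\sigma G_l(-x)+R_{-\sigma}G_l(x)\big].$$

Then

$$f_0=(1-J\phi-w)\mathbf 1_{\{j=0\}}+\sum_l(\phi+A_lw)F_l(y),$$

$$f_1=(1-J\phi)\bar R_\delta\mathbf 1_{\{j=0\}}+\phi\sum_lE\,F_l(y-\xi_l),$$

where the last expectation is over $\xi_l$.

For $|x|\le1/4$, we have $|F_l''(x)|\le\bar R_\sigma(C\mu)^j\mathbf 1_{\{j\ge2\}}$. Taylor's formula and (A.12) give

$$\begin{aligned}A_lwF_l(y)-\phi E[F_l(y-\xi_l)-F_l(y)]&=A_lw\big[F_l(y)-yF_l'(y)\big]+O(\phi\delta^2\sup|F_l''|)\\&=A_lwF_l(0)+O\big((wy^2+\phi\delta^2)\sup|F_l''|\big).\end{aligned}$$

Here $wy^2+\phi\delta^2\le C\delta^2/\Lambda^2$ and $F_l(0)=\bar R_\sigma(l\mu)^je^{-l\mu}$.

Up to sign, $\sum_lA_l(l\mu)^je^{-l\mu}-\mathbf 1_{\{j=0\}}$ is the $J$th finite difference of $x^je^{-x}$ at zero, with step $\mu$. It is $O(\mu^J)$ for $j<J$, and at most $2^J(J\mu)^j$ for all $j$. Therefore

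$$\big|f_0-f_1-V\mathbf 1_{\{j=0\}}\big|\le C\bar R_\sigma\Big[w(C\mu)^{\max(j,J)}+\frac{\delta^2}{\Lambda^2}(C\mu)^j\mathbf 1_{\{j\ge2\}}\Big], \tag{A.13}$$

where $V=(1-J\phi)(1-\bar R_\delta)+w(\bar R_\sigma-1)$.

Expand the hyperbolic cosine in (A.10). The term of order zero cancels, and so does the next one, because $w\sigma^2=(1-J\phi)\delta^2$. Since $\delta\le\sigma$ and $k\sigma^2\to0$,

$$EV^2=\sum_{i\ge2}\frac{(2k)^{2i}}{(2i)!}\big(w\sigma^{2i}-(1-J\phi)\delta^{2i}\big)^2\le C\delta^4k^4\sigma^4 .$$

For large $n$, we have $f_0\ge1/2$ on $\{j=0\}$. We also have $f_0\ge\phi F_1(y)\ge\tfrac12\phi\bar R_\sigma(\mu/2)^j$ everywhere. Square (A.13), divide by $f_0$ and integrate, using $E\bar R_\sigma=1$. We obtain

$$\begin{aligned}K\chi^2(f_1,f_0)&\le CK\Big[\delta^4k^4\sigma^4+\frac{w^2\mu^J}\phi+\frac{\delta^4\mu^2}{\phi\Lambda^4}\Big]\\&\le C\big[\delta^e+\delta^e+\delta^{-3e}L^{a-2-\tau}\big].\end{aligned}$$

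The last term has order $\delta^{-3e+(2+\tau-a)/(2a)}$, which tends to zero by (A.11). The two mixtures are therefore at total variation distance $o(1)$.

Finally, $|\beta_1-\beta_0|\ge\delta^2=n^{-2/(4+e)}$. So (3.4) holds for every $\eta<\tfrac12-\tfrac2{4+e}$. ∎
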